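\documentclass[acmsmall,nonacm]{acmart}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\done}{\mathsf{d}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\go}[1]{\xrightarrow{#1}}

\begin{document}
\title[Convertibility in Time Polynomial in Steps and Copies]{Convertibility in Randomized Time Polynomial in the Least Number of Beta-Steps and Argument Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual complexity bounds for convertibility checking count the steps of one fixed reduction strategy, although another strategy may be exponentially better. This paper presents a checker whose bound does not refer to any strategy. Charge each beta-step one unit, plus one unit for every copy it makes of its argument, whatever the size of that argument. Given two normalizing untyped lambda-terms, our checker runs in time polynomial in their sizes and in the least total charge of any reductions to their normal forms. These reductions are not supplied. The sizes of the normal forms, which can be exponential even with subterm sharing, do not enter the bound. Randomness is used only in a final test with one-sided error, and is unnecessary if the normal forms contain no abstraction. The algorithm executes a token machine in compressed form, by guessing and verifying repetitions in its run.
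\end{abstract}

\maketitle

\section{Introduction}

A proof assistant based on type theory must constantly decide whether two terms are equal up to reduction. The effort this takes depends heavily on the order of reductions. Courant and Leroy~\cite{CL} therefore propose to measure a checker against the smallest proof of convertibility, rather than against one heuristic. Their concurrent checker takes time exponential in the size of that proof. They also point out that the yardstick still depends on the reduction strategy, which in their case is call by need.

The known polynomial bounds depend on a strategy too. For leftmost reduction~\cite{ADL} and for a form of strong call by value~\cite{ACS}, a normal form with shared subterms can be computed in time polynomial in the number of steps, and two such forms can be compared in linear time~\cite{CAS}. However, simplifying a function \emph{before} copying it can save an exponential amount of work. It can also produce, in a few steps, a normal form that no sharing of subterms makes small. A checker that is to keep up with every strategy thus has two problems: it does not know which reduction is the good one, and it cannot write down the terms it has to compare.

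We solve both problems for the following measure. Extend lambda-terms with an inert constant $\bot$. A \emph{step} replaces a redex $(\lambda x.u)\,v$, at any position, by $u$ with some $k\ge0$ occurrences of $x$ replaced by $v$ and the others by $\bot$. It costs $1+k$. An ordinary beta-step is the case where all occurrences receive $v$; the option of writing $\bot$ avoids paying for copies that will be erased. For a pure term $t$, let $\cost(t)$ be the least total cost of a sequence of steps leading to a normal form without $\bot$. The same redexes can be contracted by ordinary beta-steps, so this normal form is the usual one.

\begin{theorem}\label{main}
There is a randomized algorithm that, given two untyped lambda-terms $t$ and $u$, halts if and only if both have beta-normal forms. In that case its running time is polynomial in
\[ |t|+|u|+\cost(t)+\cost(u). \]
It always accepts if $t$ and $u$ are convertible, and otherwise rejects with probability at least $1/2$. If the normal forms contain no abstraction, the algorithm is deterministic.
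\end{theorem}

Up to randomization and the degree of the polynomial, this single bound covers convertibility under leftmost reduction, equality of grammar-compressed words and of linearly compressed trees, and convertibility in time polynomial in the shortest beta-reductions and the sizes of the normal forms. It can be exponentially smaller than the first and the last of these.

We do not remove the charge for copies. Doing so would give a randomized polynomial equality test for nonlinear straight-line tree grammars, for which the best published bound we know is PSPACE~\cite{BLM}. We also do not capture shortcuts that prove convertibility without normalizing. Finally, our polynomial has a large degree, and the algorithm has not been implemented.

Section~\ref{s:int} gives examples and outlines the method. Section~\ref{s:planar} defines a class of machines, and section~\ref{s:token} shows that one of them traverses normal forms, with a well-structured run when the cost is small. Sections~\ref{s:comp} and~\ref{s:exec} execute such runs in polynomial time. Section~\ref{s:conv} proves Theorem~\ref{main} and compares it with other bounds. Sections~\ref{s:rel} and~\ref{s:concl} discuss earlier and further work.

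\section{Intuitions on the cost of convertibility}\label{s:int}

We read a definition $c:=d$ with scope $t$ as the redex $(\lambda c.t)\,d$. Consider the definitions
\[
\begin{array}{l@{\qquad}l}
P_0 := \lambda k.\lambda a.\lambda x.\,k\,(a\,x) & P_{i+1} := \lambda k.\,P_i\,(P_i\,k)\\
Q_0 := \lambda k.\lambda a.\lambda x.\,k\,(a\,x) & Q_{i+1} := \lambda k.\,Q_i\,(Q_i\,(Q_i\,(Q_i\,k)))
\end{array}
\]
The normal form of $P_i$ is $\lambda k.\lambda a.\lambda x_1\ldots\lambda x_N.\,k\,(a\,x_1\cdots x_N)$ with $N=2^i$, so $P_{2i}$ and $Q_i$ are convertible. The two sides have no defined constant in common, and a checker that compares them one binder at a time makes $4^i$ comparisons. Sharing subterms does not help, since all the $x_j$ are different.

Yet both terms have cost $O(i)$. Once $P_i$ is normal, we substitute it in $P_{i+1}$ at cost 3, then finish with three steps of cost 2. These steps move exponentially large terms, so even a checker that is told which redexes to contract cannot perform them literally.

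Our checker contracts no redex. It uses a token machine, which walks over the original term and emits its normal form symbol by symbol. If $t$ reduces to $t'$, the run on $t$ is obtained from the run on $t'$ by replacing each transition by a fixed word of transitions. A cheap reduction therefore gives a small grammar for the run. We do not know this grammar, but its existence makes the run repetitive. So we guess that the future copies a part of the past, and check the guess.

Checking is the hard part. The state of the machine is an exponentially large tree, and a segment of the run may move exponentially many subtrees without looking at them. We show that the occurrences of a nonperiodic segment fall into few classes, and that within a class the states differ in few places. One occurrence can then be computed by patching another. Periodic segments have too many classes, and need a separate argument.

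\section{Planar machines and plans}\label{s:planar}

A \emph{tree} is a first-order term in which each variable occurs at most once. An \emph{address} is a word of child indices. Two addresses are \emph{comparable} if one is a prefix of the other; otherwise, one is to the left of the other.

A \emph{planar machine} is a finite set of rules $l\to r$, where the trees $l$ and $r$ have the same variables in the same left-to-right order, and no two left-hand sides have a common instance. Rules apply at the root only, by matching. We write $\sigma\go{w}\sigma'$ if the word of rules $w$ rewrites $\sigma$ to $\sigma'$; these trees may contain variables. The \emph{run} from a ground tree is the longest word that applies to it.

A rule may \emph{emit} an integer, namely a constant plus the number of leaves $\ast$ in the trees matched by certain of its variables, called \emph{counted}. If a run emits $e_0,e_1,\ldots$, its \emph{output polynomial} is $\sum_j e_j\chi^j$.

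If a variable has address $p$ in $l$ and $q$ in $r$, the rule \emph{carries} each address $p\gamma$ to $q\gamma$. Words of rules carry addresses by composition. A \emph{slot} of $w$ is a minimal address carried by $w$, and an address at or below a slot is \emph{in} that slot. Induction on $w$ gives two facts.
\begin{itemize}
\item[(C1)] Let $\sigma\go{w}\sigma'$. Every variable of $\sigma$ is in a slot. Every slot is an address of $\sigma$, and the subtree found there reappears in $\sigma'$ at the image of the slot. Replacing these two subtrees by the same tree gives another rewriting by $w$.
\item[(C2)] Carrying preserves the relation ``to the left of''.
\end{itemize}

A \emph{straight-line program} (SLP) is an acyclic grammar with one production, $X\to YZ$ or $X\to a$, for each nonterminal. Its size is its number of nonterminals, and $w_X$ is the word derived from $X$.

\begin{definition}
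An \emph{$n$-plan} for a finite run is an SLP of size at most $n$ for the run, with a tree $l_X$ for each nonterminal, its \emph{pattern}, such that:
\begin{enumerate}
\item $l_X$ has at most $n$ variables and $w_X$ applies to it;
\item if $X\to YZ$, then $l_X$ is an instance of $l_Y$, and the result of $w_Y$ on $l_X$ is an instance of $l_Z$;
\item the pattern of the start symbol is the initial tree.
\end{enumerate}
\end{definition}

Productions $X\to Y_1\cdots Y_k$ can be allowed, if the tree reached from $l_X$ before each $Y_j$ is an instance of $l_{Y_j}$. To make them binary, we use these intermediate trees as patterns for the suffixes.

\begin{theorem}\label{exec}
There is a deterministic algorithm that, given a planar machine and a ground tree, halts if and only if the run is finite. It then returns an SLP for the run and an arithmetic circuit for its output polynomial. If the input has size at most $n$ and the run has an $n$-plan, the time is polynomial in $n$. Neither $n$ nor the plan is part of the input.
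\end{theorem}

The proof is given in section~\ref{s:exec}.

\section{A token machine for normalization}\label{s:token}

\subsection{The machine}

Let $t$ be a closed term, possibly containing $\bot$. The states of the machine $M(t)$ are trees $\dn p(L,T)$ and $\up p(L,T)$, where $p$ is a node of $t$. They describe a token that moves down or up the edge above $p$. The \emph{log} $L$ has one entry for each edge on the path from the root to $p$ that enters an argument or the body of an abstraction. The \emph{tape} $T$ is built from $\nil$, the unary symbols $\bullet$, $\#$, $\done$, and the binary symbol $::$. Each variable occurrence $\xi$ of $t$ is also used as a function symbol.

The rules are in figure~\ref{f:rules}, where $L$ and $L'$ stand for lists of distinct variables of the appropriate lengths. The initial tree is $\dn\mathit{root}(\#\,\nil)$. The machine is planar and has size $O(|t|^2)$.

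\begin{figure}
\[
\begin{array}{lrcll}
\multicolumn{5}{l}{\text{Rules of an application $p$ with function $p_1$ and argument $p_2$:}}\\
\text{a1}&\dn p(L,T)&\to&\dn p_1(L,\bullet T)\\
\text{a2}&\up p_1(L,\bullet T)&\to&\up p(L,T)\\
\text{a3}&\up p_1(L,S::T)&\to&\dn p_2(L,\call(S),T)\\
\text{a4}&\up p_2(L,\call(S),T)&\to&\dn p_1(L,S::T)\\
\text{a5}&\up p_1(L,\done\,{\bullet}T)&\to&\dn p_2(L,\diamond,\#T)\\
\text{a6}&\up p_2(L,\diamond,\done\,\#T)&\to&\up p(L,\done\,T)&\text{emits }1\\[1mm]
\multicolumn{5}{l}{\text{Rules of an abstraction $p$ with body $p_0$:}}\\
\text{b1}&\dn p(L,\bullet T)&\to&\dn p_0(L,\circ,T)\\
\text{b2}&\up p_0(L,\circ,T)&\to&\up p(L,\bullet T)\\
\text{b3}&\dn p(L,\#T)&\to&\dn p_0(L,\ast,\#T)\\
\text{b4}&\up p_0(L,\ast,T)&\to&\up p(L,T)&\text{emits }2\\[1mm]
\multicolumn{5}{l}{\text{Rules of an occurrence $\xi$ with binder $p$:}}\\
\text{v1}&\dn \xi(L,\circ,L',T)&\to&\up p(L,\xi(L')::T)\\
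\text{v2}&\dn p(L,\xi(L')::T)&\to&\up \xi(L,\circ,L',T)\\
\text{v3}&\dn \xi(L,\ast,L',T)&\to&\up \xi(L,\ast,L',\done\,T)&\text{emits $3+{}$number of $\ast$ in $L'$}
\end{array}
\]
\caption{The machine $M(t)$. A node $\bot$ has no rules.}\label{f:rules}
\end{figure}

Rules a1--a4, b1, b2, v1 and v2 are essentially those of the interaction abstract machine~\cite{Mackie,DR,ADV}. The others make it traverse the whole normal form. We call a1, a5, a6, b3, b4 and v3 the \emph{visiting} rules. Each of them advances the token by one move of the left-to-right depth-first tour of $t$.

\begin{lemma}\label{tour}
If $t$ is normal and does not contain $\bot$, its run is the depth-first tour, and ends in $\up\mathit{root}(\done\,\#\,\nil)$. Its output is the postfix code of $t$, with $1$ for application, $2$ for abstraction and $3+j$ for de Bruijn index $j$.
\end{lemma}
\begin{proof}
Let $L$ have the entry $\diamond$ for each argument edge and $\ast$ for each body edge. By induction on the subterm at $p$, the machine goes from $\dn p(L,T)$ to $\up p(L,\done\,T)$ and emits the code of that subterm, provided that $T$ starts with $\#$ if $p$ is an abstraction. The proviso is met because no abstraction is in function position.
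\end{proof}

\subsection{The effect of one step}

Let $t\to t'$ contract the application $a$, whose children are the abstraction $b=\lambda x.u$ and the argument $v$. Every node of $t'$, except the new $\bot$'s, has an \emph{origin} in $t$ of the same kind. The \emph{top} of a node of $t'$ is the corresponding child of the origin of its parent; the top of the root is the root. For nodes that have an origin, top and origin differ only at the root of the contractum and at the roots of the copies of $v$.

Write a log of $t'$ as $L_0,L_1,L_2$, separating the edges above the contractum, those that come from $u$, and those that come from $v$. A log at a node is translated to a log at its origin as follows:
\[
\begin{array}{ll}
L_0,L_1\ \mapsto\ L_0,\circ,L_1 & \text{for a node that comes from $u$,}\\
L_0,L_1,L_2\ \mapsto\ L_0,\call(\xi(L_1)),L_2 & \text{for a node in the copy of $v$ that replaces $\xi$.}
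\end{array}
\]
Outside the contractum, logs are unchanged. We extend this to a tree homomorphism $\Phi$ from the trees of $M(t')$ to those of $M(t)$.
\begin{itemize}
\item A state at a node becomes a state at its top. The part of its log that leads to the parent is translated as above.
\item An occurrence symbol becomes its origin. If the occurrence is inside the contractum and its binder is outside, its arguments are translated as above, with a suffix of $L_0$ in place of $L_0$.
\item The other symbols are unchanged.
\end{itemize}
The map $\Phi$ commutes with substitution. It preserves variables, the number of leaves $\ast$, the initial tree, and the final tree of Lemma~\ref{tour}.

\begin{lemma}\label{sim}
For each rule $R:l\to r$ of $M(t')$ there is a word $h(R)$ such that $\Phi(l)\go{h(R)}\Phi(r)$, with the same output. It consists of the like-named rule of the origin and of at most eight rules of $a$, $b$ and the occurrences replaced by $v$.
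\end{lemma}
\begin{proof}
For each $\xi$ replaced by $v$, the machine $M(t)$ has the silent moves
\[
\begin{array}{l@{\qquad}l}
\dn a(L_0,T)\go{\text{a1 b1}}\dn u(L_0,\circ,T) &
\dn \xi(L_0,\circ,L_1,T)\go{\text{v1 a3}}\dn v(L_0,\call(\xi(L_1)),T)\\
\up u(L_0,\circ,T)\go{\text{b2 a2}}\up a(L_0,T) &
\up v(L_0,\call(\xi(L_1)),T)\go{\text{a4 v2}}\up \xi(L_0,\circ,L_1,T).
\end{array}
\]
They lead down from the top of a node to its origin, and back up, and change the log exactly as in the translation. (Both kinds of move are needed when $u=x$.) If $l$ is a downward state, we first move down to the origin. We then apply the rule of the origin. If $r$ is an upward state, we finally move up to the top. For v1 and v2, the definition of $\Phi$ on occurrence symbols makes the packed entries agree.
\end{proof}

\begin{lemma}\label{adequacy}
For a pure closed term $t$, the run of $M(t)$ is finite if and only if $t$ has a normal form. Its output is then the postfix code of that normal form.
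\end{lemma}
\begin{proof}
If $t$ has a normal form, apply Lemmas~\ref{tour} and~\ref{sim}. For the converse we use induction on the length of the run. If $t$ is not normal, let $t'$ be obtained by an ordinary beta-step on the first redex met by the depth-first tour. The run on $t'$ follows the tour as far as the contractum. There, its tape starts with $\bullet$ or $\#$ and all its body entries are $\ast$, so some rule $R$ applies, and $|h(R)|\ge3$. The image under $h$ of the run on $t'$ is a prefix of the run on $t$, and $h$ erases no letter. Hence the run on $t'$ is strictly shorter, and $t'$ has a normal form.
\end{proof}

\subsection{From a cheap reduction to a plan}

The intermediate terms of a reduction may be exponentially large, and the token may visit all their nodes. However, only a few of these nodes will ever take part in a step. The others can be grouped.

\begin{proposition}\label{plan}
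If $t$ is pure, closed and normalizing, the run of $M(t)$ has an $n$-plan with $n$ polynomial in $|t|+\cost(t)$.
\end{proposition}
\begin{proof}
Take a normalizing sequence $t=t_0\to\cdots\to t_m$ of cost $c=\cost(t)$, with maps $\Phi_i,h_i$ for the step $t_i\to t_{i+1}$. No node of $t_m$ is \emph{active}. The active nodes of $t_i$ are the origins of those of $t_{i+1}$, the nodes $a$ and $b$ of the step, and the occurrences replaced by its argument. The other nodes are \emph{passive}. Each $t_i$ has at most $2c$ active nodes, and the binder of an active occurrence is active.

We specialize $M(t_i)$ to a machine $M_i$. Passive nodes keep only their visiting rules. In every rule, each variable of $L$ or $L'$ that stands for an edge leaving a passive node is replaced by a constant: $\diamond$ for an argument edge and $\ast$ for a body edge. A rule of $M_i$ thus has at most $2c+2$ variables.

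Lemma~\ref{sim} holds between $M_{i+1}$ and $M_i$. Indeed, the silent moves belong to active nodes. A node with a passive origin is passive, so its rules are visiting rules and the entries for its outgoing edges are the required constants, which $\Phi_i$ preserves. By Lemma~\ref{tour} and downward induction, the run of $M(t_i)$ is a run of $M_i$, and it is the image under $h_i$ of the run on $t_{i+1}$.

We cut the run of $M_i$ into \emph{units}: single rules of active nodes, and maximal \emph{blocks} of rules of passive nodes. A block follows the depth-first tour until the next move belongs to an active node or the tour ends. It is therefore determined by the state symbol at which it starts, which is the initial one or comes from the rule of an active node. So there are $O(c)$ different units.

We give each unit $U$ a tree $l_U$. For a single rule, it is the left-hand side in $M_i$. A block stays within one connected set of passive nodes. It uses the tape as a stack of unary symbols, and it leaves the entries of edges that leave active nodes in place, at most testing that some of them are $\ast$. Hence the trees to which it applies in $M_i$ are the instances of one tree $l_U$ with at most $2c+1$ variables.

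The plan has a nonterminal $(i,U)$ for each unit $U$ of $M_i$, with word $h_0\cdots h_{i-1}(U)$ and pattern $\Phi_0\cdots\Phi_{i-1}(l_U)$. The map $h_i$ sends rules of active nodes to words of rules of active nodes. The image of a unit $U$ of $M_{i+1}$ is therefore a sequence of whole units of $M_i$, and this sequence is the production of $(i+1,U)$. It applies in $M_i$ to $\Phi_i(l_U)$, so each of its units $U'$ starts from an instance of $l_{U'}$. This property is preserved by $\Phi_0\cdots\Phi_{i-1}$, as a plan requires.

These productions have length $O(c^2)$, because the image of a block contains only that many rules of active nodes. To see this, note that a block uses each rule at most once, that at most $2c(c+1)$ nodes of $t_{i+1}$ have an active origin, and that silent moves are inserted on at most $c$ edges, each crossed at most twice.

Finally, each $(0,U)$ expands to at most $3|t|$ rules of $M(t)$, whose patterns are their left-hand sides. The run of $M_m$ is a single block. It gives the start symbol, whose pattern we instantiate to the initial tree.
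\end{proof}

\section{Compressed words and trees}\label{s:comp}

\subsection{Basic operations}

We rely on the following published results; see the survey~\cite{Lohrey}. For words given by SLPs, one can compute in polynomial time lengths, letter counts, the letter at a given position, equality and longest common prefixes~\cite{Plandowski}, the leftmost occurrence of one word in another, and least periods~\cite{Lifshits}. Moreover, a word built from letters by $k$ operations of \emph{cut and paste}, that is, concatenation or extraction of a factor, has an SLP computable in time polynomial in $k$~\cite{Hagenah}. We also use the theorem of Fine and Wilf~\cite{FW}: a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

We store a tree $f(\tau_1,\ldots,\tau_k)$ as the compressed word $f\,[_1\tau_1]\cdots[_k\tau_k]$. The address of a symbol is the sequence of unmatched opening brackets before it. It is computed by cut and paste, by finding the unmatched brackets of each nonterminal of the prefix, bottom-up. Addresses increase lexicographically along the word, so binary search locates the subtree at a given compressed address. Extracting or replacing a subtree is then cut and paste.

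Two trees with disjoint sets of $s$ variables each are unified by repeatedly finding their first difference, then failing or binding a variable. Since no variable is repeated, this takes at most $2s$ rounds. We can therefore \emph{compose} rewritings $l\go{w}r$ and $l'\go{w'}r'$: we unify $r$ with $l'$ and instantiate $l$ and $r'$.

All trees in section~\ref{s:exec} are built by these operations. Their number is bounded independently of the sizes of the SLPs for the trees, so these sizes remain polynomial.

\subsection{Learning a repetitive word}

Call a word \emph{$\delta$-repetitive} if it has at most $\delta\ell$ different factors of each length $\ell\ge1$. Any factor of a word with an SLP of size $g$ is $g$-repetitive, since each factor of length at least 2 crosses the middle of some production. A \emph{prefix oracle} for $w$ takes an SLP for a word $x$ and says whether $x$ is a prefix of $w$. If so, it also gives the next letter, or says that there is none.

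\begin{lemma}\label{learn}
An SLP for a $\delta$-repetitive word $w$ of length at most $2^n$ can be computed from $n$ and a prefix oracle in time polynomial in $\delta$ and $n$.
\end{lemma}
\begin{proof}
We maintain a known prefix $x$ of $w$ and a nonempty suffix $y$ of $x$, the current \emph{phrase}. Initially both are the first letter. In each round we find the leftmost occurrence of $y$ in $x$.
\begin{itemize}
\item If it is the suffix itself, the phrase is complete. We append the next letter of $w$ to $x$ and start a new phrase with that letter.
\item Otherwise it starts $D>0$ positions earlier. We extend $x$ and $y$ by copying from distance $D$, for as long as $x$ remains a prefix of $w$, and then append the next letter of $w$. The length of the copy is found by binary search.
\end{itemize}
We stop when $w$ ends. A round adds $O(n)$ operations of cut and paste to $x$, so it suffices to bound the number of rounds.

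Fix $\ell$. If the leftmost occurrence of a factor shorter than $2\ell$ starts at $p$, the $\ell$ factors of length $3\ell$ that start in $(p-\ell,p]$ are leftmost occurrences too, unless $p$ is within $3\ell$ of an end. There are at most $3\delta\ell$ of these in all. Hence all such positions $p$ lie in $O(\delta)$ intervals of length $\ell$. Complete phrases are disjoint leftmost occurrences, so $O(\delta)$ of them have length in $[\ell,2\ell)$. Letting $\ell$ range over powers of two gives $O(\delta n)$ phrases.

Within one phrase, the leftmost occurrence moves strictly to the right at each round. Suppose that three rounds have $|y|\ge\ell$ and occurrences at $p<p'<p''$, with $p''-p<\ell$. The shortest of the three words $y$ occurs at all three positions, so it has period $d=\gcd(p'-p,p''-p')$. Let $E$ be the end of the longest factor of period $d$ that starts at $p$; this factor contains the three occurrences. Let $F$ be the length of the longest factor of period $d$ that starts where the phrase starts.

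For $q\in\{p,p',p''\}$, the suffix of $w$ at $q$ agrees with the suffix at the start of the phrase on exactly $\min(F,E-q)$ letters if $F\ne E-q$, and on at least $F$ letters otherwise. These three lengths are strictly increasing, whereas $E-q$ decreases. This forces both $F=E-p'$ and $F=E-p''$, a contradiction. So each of the $O(\delta)$ intervals serves at most two rounds with $|y|\in[\ell,2\ell)$, and a phrase takes $O(\delta n)$ rounds.
\end{proof}

\section{Executing a run without knowing its plan}\label{s:exec}

We now prove Theorem~\ref{exec}. Until the last step we assume that $n$ is known, and we fix an $n$-plan, which is used only in the analysis. All the procedures below are sound: any rewriting they return is valid. We show that each succeeds within a polynomial bound under a stated hypothesis, and we abort it if it exceeds that bound.

\subsection{Types of occurrences}

Take an occurrence of a word $w$ in the run, and a node of the parse tree of the plan that covers it. Let $X$ be the label of this node. Applying to $l_X$ the part of $w_X$ that precedes the occurrence gives a tree with at most $n$ variables, to which $w$ applies. We call it the \emph{view} of the occurrence from that node.

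The \emph{type} of the occurrence consists of the label of the lowest covering node and the offset of the occurrence in that node. The type determines the view from the lowest node, which we call the view of the type. By condition (2) on plans, every other view is an instance of it. In particular, so is the actual tree at the start of the occurrence, which is the view from the root.

A word is \emph{tame} if it is shorter than four times its least period. At most four occurrences of a tame word cross a given point, so a tame word has at most $4n$ types.

\subsection{Replaying a known rewriting}

If $w$ carries an address, we can \emph{annotate} each rule of $w$ with the variable through which the address passes.

\begin{lemma}[Tracking]\label{track}
Let $w$ and an address $\alpha$ be given by SLPs. If $\alpha$ is at or below a variable of the view of some type of $w$, we can compute in polynomial time the slot that contains $\alpha$, its image, and an SLP for the annotated word.
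\end{lemma}
\begin{proof}
By condition (2), a variable of $l_X$ lies at or below one variable of $l_Y$, and then of $l_Z$, whenever $X\to YZ$. The words $w_X$, annotated for each variable $z$ of $l_X$, thus have an SLP with nonterminals $(X,z)$. The word we want is a factor of one of them, so it is $n^2$-repetitive.

An annotated rule is a substitution of one address prefix for another. A composite of such substitutions is either empty or of the same form, and can be computed along an SLP by cut and paste. A candidate is a prefix of the annotated word exactly when its rules form a prefix of $w$ and its composite applies to $\alpha$. The resulting address and the next rule of $w$ give the next letter. This is a prefix oracle, and Lemma~\ref{learn} applies. The composite of the whole annotated word replaces the slot by its image.
\end{proof}

\begin{lemma}[Replay]\label{replay}
Let a ground rewriting $\sigma\go{w}\sigma'$ and a ground tree $\tau$ be given. If $\sigma$ and $\tau$ are instances of the view of the same type of $w$, we can compute in polynomial time the result of $w$ on $\tau$, and the list of all slots at which $\sigma$ and $\tau$ differ. There are at most $n$ of these.
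\end{lemma}
\begin{proof}
While $\sigma\ne\tau$, we track the address of their first difference. We then copy the subtree of $\tau$ at the slot found into $\sigma$, and into $\sigma'$ at the image of the slot. By (C1) the rewriting remains valid. Each difference is at or below a variable of the view, so Lemma~\ref{track} applies, and the slot is at or above this variable. After the copy, $\sigma$ is still an instance of the view, and it agrees with $\tau$ on one more variable. The loop therefore ends within $n$ iterations.
\end{proof}

\subsection{Periodic segments}

\begin{lemma}[Powers]\label{powers}
Let $\rho=\pi\pi$, where $\pi$ is not a proper power. Suppose that $\rho^N$ occurs in the run, and let $\tau_k$ be the tree reached after $k$ of these copies of $\rho$. From $\tau_0$, $N$ and an SLP for $\rho$, we can compute $\tau_N$ in polynomial time, using polynomially many requests to apply $\rho$ to some $\tau_k$ with $k<N$.
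\end{lemma}
\begin{proof}
By the theorem of Fine and Wilf, $\rho$ has least period $|\pi|$, so it is tame. Call a slot of $\rho$ \emph{fixed} if it equals its image, a \emph{stream} if one of the two is a proper prefix of the other, and \emph{transient} if they are incomparable. A fixed slot holds the same subtree in all $\tau_k$. At a stream, the size of the subtree is strictly monotone in $k$ for $k<N$.

\emph{Finding the streams.} We apply $\rho$ to obtain $\tau_1,\ldots,\tau_{4n+1}$, and stop if we reach $\tau_N$. Two of these copies of $\rho$ have the same type. We try Lemma~\ref{replay} on all pairs of different copies, so one attempt succeeds. The slots listed by any successful attempt include all the streams, and we recognize them from their images. Let $s\le n$ be their number.

\emph{Heads.} The \emph{head} $H_k$ is $\tau_k$ with variables at the $s$ streams. By (C1), one request to apply $\rho$ to $\tau_k$ gives a rewriting $H_k\go{\rho}H_k'$. We regard the different heads as letters, and learn the word $H=H_0\cdots H_{N-1}$.

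For stream $i$, write the slot and its image as $c_i$ and $c_i\gamma_i$, in some order. The addresses $c_i$ are pairwise incomparable, since different slots are incomparable and so are their images. In any composite of rewritings of heads, each side has exactly one variable at or below $c_i$, on the path $c_i\gamma_i\gamma_i\cdots$, and no variables besides these. Indeed, unification meets two variables on this path and eliminates one of them. So composites have $s$ variables and can be computed along an SLP.

A tree has only one head. Hence a word of at most $N$ known heads is a prefix of $H$ exactly when its composite applies to $\tau_0$. The result is then some $\tau_k$. If $k<N$, its head is the next letter, and one request supplies the rewriting for that letter. This is a prefix oracle. By Lemma~\ref{learn}, it remains to show that $H$ is $O(n^4)$-repetitive.

\emph{A variable is seldom in a transient slot.} Fix a node of the parse tree and a variable $z$ of its pattern. Consider the views, from this node, of those of our $N$ copies of $\rho$ that it covers. In each of them, $z$ is at or below a variable of the view of one of the at most $4n$ types of $\rho$. So $z$ only meets $4n^2$ different slots. If it is in a transient slot whose image is, say, to the right, it moves to the right. By (C2) it then moves to the right at every later copy, and never returns to that slot. Thus $z$ is in a transient slot in at most $4n^2$ of these views.

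\emph{Counting factors.} A \emph{window} is a sequence of $\ell$ consecutive copies among our $N$. A node that covers a window is \emph{clean} for it if none of the $\ell$ views from this node has a variable in a transient slot. The root is clean. Let $\nu$ be the lowest clean node. The label of $\nu$ and the offset of the window in $\nu$ determine the $\ell$ heads: every variable of the views is either in a stream, which the head omits, or in a fixed slot, whose content does not depend on $k$. We count these pairs of a label and an offset.

If no child of $\nu$ covers the window, the window crosses the middle of $\nu$. Occurrences of $\rho^\ell$ are at least $|\pi|$ apart, so there are at most $2\ell$ offsets for each label.

Otherwise a child covers the window and is not clean. For a given node $\nu$, the previous bound leaves at most $2\cdot n\cdot4n^2\cdot\ell$ such windows. Their offsets depend only on the label of $\nu$ and on the positions of our copies of $\rho$ relative to $\nu$. For each label, there are at most four possibilities for these positions. If $\nu$ lies within our occurrence of $\rho^N$, its word determines the positions modulo $|\pi|$, which leaves two possibilities. If not, $\nu$ covers the first or the last letter of the occurrence, and at most two nodes with a given label do so.

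In total, $H$ has at most $(2n+32n^4)\,\ell$ factors of length $\ell$.
\end{proof}

\subsection{The whole run}

\begin{lemma}\label{apply}
Given an SLP of size $g$ for a prefix of the run, we can compute the tree reached after this prefix in time polynomial in $g$ and $n$.
\end{lemma}
\begin{proof}
We associate \emph{tasks} with the nonterminals $A$ of the given SLP that are not letters. If $w_A$ is tame, it is a task. Otherwise, let $\pi$ be its prefix whose length is the least period. Write $w_A=\rho^N\rho'$ with $\rho=\pi\pi$ and $2|\pi|\le|\rho'|<4|\pi|$. Both $\rho$ and $\rho'$ have least period $|\pi|$, so they are tame proper prefixes of $w_A$, and we make them tasks. There are at most $2g$ tasks. Each is a concatenation of at most $g$ nonterminals lower than $A$.

To apply a nonterminal to a tree, we apply its rule, or perform its task, or use Lemma~\ref{powers} followed by the task $\rho'$. The requests of that lemma are served by the task $\rho$.

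Each task keeps a list of ground rewritings. To perform it on $\tau$, we try to replay each of them. If all attempts fail, we \emph{expand} the task: we apply its lower nonterminals in turn, and add the resulting rewriting to the list.

Every call concerns an actual occurrence in the run, with its actual tree. By Lemma~\ref{replay}, a task is expanded at most once for each of its types. There are thus at most $8gn$ expansions. Each applies at most $g$ nonterminals, and each of these performs polynomially many tasks.
\end{proof}

If the word is not a prefix of the run, this procedure cannot succeed, since it is sound. With its time bound, it therefore decides whether a word is a prefix, and the tree it returns determines the next rule. The run is $n$-repetitive and has length at most $2^n$, so Lemma~\ref{learn} produces an SLP for it.

\subsection{The output polynomial}

Let $l\go{w}r$ have variables $z_1,\ldots,z_s$. If an instance puts $n_i$ leaves $\ast$ in $z_i$, its output polynomial has the form $F_0+\sum_i n_iF_i$. With each rewriting that we construct, we store circuits for these polynomials in $\chi$.

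The coefficient attached to a slot is $\sum\chi^j$, over those $j$ for which the $j$-th emitting rule is annotated with a counted variable. We obtain a circuit for it from the annotated SLP of Lemma~\ref{track}, by the recurrence $F_{YZ}=F_Y+\chi^{e}F_Z$, where $e$ is the number of emitting rules in $Y$. Changing the content of a slot, as in Lemma~\ref{replay}, or replacing it by a variable, as in Lemma~\ref{powers}, changes $F_0$ by a known integer multiple of this coefficient. Instantiation takes integer linear combinations of the $F_i$, and composition uses the same recurrence. Each operation adds polynomially many gates to one shared circuit.

To finish the proof of Theorem~\ref{exec}, we try $n=1,2,4,\ldots$, each time with the corresponding time bound. We stop when a word has been applied successfully and no rule applies to the result. By soundness, the answer is correct whatever the value of $n$. Every finite nonempty run has a plan with ground patterns, so the algorithm halts on all finite runs. \qed

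\section{Convertibility testing and performance analysis}\label{s:conv}

\begin{proof}[Proof of Theorem~\ref{main}]
We close $t$ and $u$ by abstracting the same list of variables, which does not change their costs. We then apply Theorem~\ref{exec} to $M(t)$ and $M(u)$. By Lemma~\ref{adequacy}, both computations halt exactly when both terms normalize. Proposition~\ref{plan} gives the time bound. The terms are convertible if and only if the two output polynomials are equal, and equality of integer polynomials given by circuits is in coRP~\cite{IM}.

By counting the rules b4 in each run, we can tell whether the only abstractions in the normal forms are those we added. In that case each rule v3 belongs to an occurrence of an original free variable. We map v3 to the name of this variable and a6 to an application symbol, and erase the other rules. The two resulting SLPs are compared deterministically.
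\end{proof}

We now compare the cost with measures that count beta-steps only.

\begin{proposition}\label{compare}
Let $t$ have normal form $t_*$.
\begin{enumerate}
\item If leftmost reduction reaches $t_*$ in $m$ steps, then $\cost(t)\le m(|t|+1)$.
\item If some beta-reduction reaches $t_*$ in $m$ steps, then $\cost(t)\le m(|t_*|+3m+1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Once leftmost reduction has reduced inside an abstraction, it never applies that abstraction. So an abstraction that is applied is an instance of an abstraction of $t$, and binds at most $|t|$ occurrences.

(2) Let the reduction be $t_0\to\cdots\to t_m$. Mark all nodes of $t_m$. In $t_i$, mark the origins of the marked nodes of $t_{i+1}$, the occurrences replaced by a copy whose root is marked, and the nodes $a,b$ if the root of the contractum is marked. The parent of a marked node is marked. The number of marks grows by at most 3 at each step, because $j$ marked roots of copies give $j$ occurrences and one origin.

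By induction on $i$, the term $t$ reduces to a term that agrees with $t_i$ on the marked nodes. If the next redex is unmarked, we do nothing. If it is marked, we contract it and put $\bot$ at the unmarked occurrences, which makes at most $|t_*|+3m$ copies.
\end{proof}

By (2), a term whose result is a Boolean is evaluated in deterministic time polynomial in its size and in the length of its shortest beta-reduction. We also obtain a bound in the terms of Courant and Leroy. Their inference system has rules that reduce either side, rules that compare abstractions and applied variables, and a rule \textsc{const} that compares two applications of one defined constant without unfolding it.

\begin{corollary}
Suppose that $t$ and $u$, with nonrecursive definitions, have a proof of convertibility of size $s$ in that system, with arbitrary beta-steps and unfoldings but without \textsc{const}. Then their convertibility is established in deterministic time polynomial in $s$ and the size of the input.
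\end{corollary}
\begin{proof}
The proof gives reductions of total length at most $s$ to a common normal form with at most $2s$ nodes. We read the definitions as redexes and contract them first. Each beta-step of the proof is then matched by one beta-step, and the unfoldings disappear. Proposition~\ref{compare}(2) bounds the costs. The outputs have at most $2s$ symbols, so we can expand the two circuits modulo $\chi^{2s}$ and compare them exactly.
\end{proof}

For the example of section~\ref{s:int}, both bounds of Proposition~\ref{compare} and the size of every such proof are exponential in the cost.

Finally, consider nonrecursive first-order definitions $c\,x_1\cdots x_k:=d$, where $d$ is built from the parameters, free symbols and fully applied earlier constants. These are straight-line tree grammars. Normalizing the definitions in order, innermost calls first, takes linearly many beta-steps. If no definition uses a parameter twice, the cost is linear too, and Theorem~\ref{main} gives the deterministic polynomial equality tests of~\cite{Plandowski,BLM}. If parameters are repeated, the number of steps stays linear but the cost need not. This is the obstacle to removing the charge for copies that we mentioned in the introduction.

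\section{Related work}\label{s:rel}

\subsection{Convertibility and cost models}

Our starting point is the performance analysis of Courant and Leroy~\cite{CL}. Their checker and ours are complementary: theirs can succeed without normalizing, whereas ours is not tied to a strategy. Running the two in alternation gives both guarantees.

Accattoli and Dal Lago~\cite{ADL} showed that leftmost reduction is a reasonable cost model. Similar machines exist for strong call by value~\cite{ACS} and strong call by need~\cite{BCD}, and Condoluci, Accattoli and Sacerdoti Coen~\cite{CAS} compare shared normal forms in linear time. These algorithms are deterministic, and far more efficient than ours relative to their own strategies. Frandsen and Sturtivant~\cite{FS} proposed a measure free of strategies, the least number of parallel beta-steps. It was criticized by Lawall and Mairson~\cite{LM} and shown by Asperti and Mairson~\cite{AM} to admit no elementary implementation. Our steps contract one redex at a time, so that lower bound does not apply.

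\subsection{Token machines}

The interaction abstract machine is due to Mackie~\cite{Mackie} and to Danos and Regnier~\cite{DR}. We follow its presentation on lambda-terms by Accattoli, Dal Lago and Vanoni~\cite{ADV}. Lemma~\ref{sim} is a form of the familiar invariance of paths under reduction, and the proof of Lemma~\ref{adequacy} uses their idea that reduction shortens runs.

\subsection{Computing on compressed data}

The equality tests of Plandowski~\cite{Plandowski} and of Busatto, Lohrey and Maneth~\cite{BLM} start from a given grammar. Kobayashi, Matsuda and Shinohara~\cite{KMS} use lambda-terms as compressed data. Lemma~\ref{learn} builds a Lempel--Ziv parse from queries, as do Fici, Prezza and Venturini~\cite{FPV}; we need the running time, as well as the number of queries, to be polynomial in the compressed size. The link between such parses and numbers of factors comes from Raskhodnikova et al.~\cite{RRRS}. Memoizing long stretches of a computation is the principle of Gosper's Hashlife~\cite{Gosper}. Our streams are analogous to the attractors and repellers that Brin~\cite{Brin} uses to study elements of Thompson's groups.

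\section{Conclusions and further work}\label{s:concl}

For normalizing terms, convertibility can be decided within a polynomial of the cheapest normalization, counted in steps and argument copies. Neither the choice of strategy nor the size of the normal forms is an obstacle.

Three questions remain. The first is whether bound variables can be compared deterministically within the same bound. The second is whether the charge for copies can be dropped, which would require progress on nonlinear tree grammars. The third is whether one can compete with arbitrary graph reductions, where a shared redex is contracted once for all its copies. Our construction of plans does not cover that case.

\begin{thebibliography}{99}
\bibitem{ACS} B. Accattoli, A. Condoluci, C. Sacerdoti Coen. Strong call-by-value is reasonable, implosively. LICS 2021.
\bibitem{ADL} B. Accattoli, U. Dal Lago. (Leftmost-outermost) beta reduction is invariant, indeed. \emph{Log. Methods Comput. Sci.} 12(1), 2016.
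\bibitem{ADV} B. Accattoli, U. Dal Lago, G. Vanoni. The machinery of interaction. PPDP 2020. Long version: arXiv:2002.05649.
\bibitem{AM} A. Asperti, H. Mairson. Parallel beta reduction is not elementary recursive. POPL 1998.
\bibitem{BCD} M. Biernacka, W. Charatonik, T. Drab. A simple and efficient implementation of strong call by need by an abstract machine. \emph{Proc. ACM Program. Lang.} 6(ICFP), 2022.
\bibitem{Brin} M. Brin. Higher dimensional Thompson groups. \emph{Geom. Dedicata} 108, 2004.
\bibitem{BLM} G. Busatto, M. Lohrey, S. Maneth. Efficient memory representation of XML document trees. \emph{Inf. Syst.} 33, 2008.
\bibitem{CAS} A. Condoluci, B. Accattoli, C. Sacerdoti Coen. Sharing equality is linear. PPDP 2019.
\bibitem{CL} N. Courant, X. Leroy. A lazy, concurrent convertibility checker. \emph{Proc. ACM Program. Lang.} 10(POPL), article 53, 2026.
\bibitem{DR} V. Danos, L. Regnier. Reversible, irreversible and optimal lambda-machines. \emph{Theor. Comput. Sci.} 227, 1999.
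\bibitem{FPV} G. Fici, N. Prezza, R. Venturini. Adaptive learning of compressible strings. arXiv:2011.07143, 2020.
\bibitem{FW} N. Fine, H. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{FS} G. Frandsen, C. Sturtivant. What is an efficient implementation of the lambda-calculus? FPCA 1991.
\bibitem{Gosper} R. W. Gosper. Exploiting regularities in large cellular spaces. \emph{Physica D} 10, 1984.
\bibitem{Hagenah} C. Hagenah. \emph{Gleichungen mit regul\"aren Randbedingungen \"uber freien Gruppen}. PhD thesis, Univ. Stuttgart, 2000.
\bibitem{IM} O. Ibarra, S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. \emph{J. ACM} 30, 1983.
\bibitem{KMS} N. Kobayashi, K. Matsuda, A. Shinohara. Functional programs as compressed data. PEPM 2012.
\bibitem{LM} J. Lawall, H. Mairson. Optimality and inefficiency: what isn't a cost model of the lambda calculus? ICFP 1996.
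\bibitem{Lifshits} Y. Lifshits. Processing compressed texts: a tractability border. CPM 2007. See also arXiv:cs/0604058.
\bibitem{Lohrey} M. Lohrey. Algorithmics on SLP-compressed strings: a survey. \emph{Groups Complex. Cryptol.} 4, 2012.
\bibitem{Mackie} I. Mackie. The geometry of interaction machine. POPL 1995.
\bibitem{Plandowski} W. Plandowski. Testing equivalence of morphisms on context-free languages. ESA 1994.
\bibitem{RRRS} S. Raskhodnikova, D. Ron, R. Rubinfeld, A. Smith. Sublinear algorithms for approximating string compressibility. \emph{Algorithmica} 65, 2013.
\end{thebibliography}

\end{document}
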